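# Necessary and sufficient conditions for conjugate duality in nonlinear minmax location problems with perturbed minimal time functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minmax location problems in a Banach space that are formulated by means of $n\ge2$ perturbed minimal time functions. The constraint set and the dynamics sets are closed and convex, and the latter contain the origin. Grad and Wilfer proved strong conjugate duality for compact targets when the origin is interior to every dynamics set. We determine exactly which constraint and dynamics sets allow such a theorem. Strong duality holds for every feasible choice of convex targets, nonnegative convex perturbations and convex nondecreasing costs if and only if the cones generated by these sets satisfy a general position condition. For weakly compact targets, lower semicontinuous perturbations and nonconstant costs we also characterize when the duality gap always vanishes, by a version of this condition modulo asymptotic subspaces. Neither result requires reflexivity, boundedness of the dynamics or interior points. In finite dimensions both criteria are expressed through normal and recession cones. For unconstrained problems they coincide when the dimension is at least $n$, and this bound is sharp.

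**Keywords** Gauge function · Minimal time function · Minmax location problem · Sylvester problem · Strong duality · Zero duality gap · Basic sequence

## 1 Preliminaries

The problems treated in this paper extend Sylvester's problem of the smallest enclosing circle. The given points become convex targets, and the distance to each target becomes a perturbed minimal time function, generated by its own set of admissible velocities, called the dynamics set. Continuing the work of Wanka and Wilfer [17], Grad and Wilfer attached a conjugate dual to such problems and established strong duality and optimality conditions [6, Theorems 3.1 and 3.2]. They assumed that the targets are compact and that every dynamics set is a neighbourhood of the origin. The second assumption makes the minimal time functions continuous, but it excludes irreversible motions and motions confined to a subspace.

Hieu and Cuong [7] recently obtained optimality conditions and descriptions of the solution set for unperturbed problems with closed convex targets in normed spaces. Their dynamics sets are bounded and again have the origin in their interiors. Unbounded and directional dynamics were studied in [11] and [12], respectively, mainly through subdifferential calculus. General convex duality offers sufficient conditions of interior point type [13, 18], as well as characterizations that involve the conjugates of all the data [2, 3]. Closest in spirit to our work are the converse of the interior point condition for sums of convex functions by Ernst and Théra [4], the universal duality theorems for conic programs in [16], and the description by Ernst and Volle [5] of the objectives and feasible sets in Euclidean spaces that never produce a duality gap.

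We fix the constraint set and the dynamics sets and let all the other data vary. Theorem 3.1 replaces the hypotheses of [6, Theorem 3.1] by one condition that is necessary and sufficient for strong duality in all feasible instances. Its sufficiency follows by the classical open mapping technique of [13], and the new point is that it cannot be weakened. Our principal result, Theorem 3.3, characterizes in every Banach space the absence of a duality gap in all feasible instances with weakly compact targets, lower semicontinuous perturbations and nonconstant costs. To the best of our knowledge neither characterization has appeared before. We then make the criteria explicit in the finite dimensional case and in the unconstrained case, and give examples in the fourth section.

Throughout, $X$ is a real Banach space with dual $X^*$, and $B$ denotes the closed unit ball of the space under consideration. The product $X^m$ carries the maximum norm, and $\iota_j:X\to X^m$ is the embedding as the $j$th coordinate. We write $\delta_A$, $\sigma_A$, $N_A$ and $A_\infty$ for the indicator function, support function, normal cone and recession cone of a convex set $A$, and put $\operatorname{cone}A=\{ta:t\ge0,\ a\in A\}$. A convex set containing $0$ is *absorbing* if its conic hull is the whole space. In that case its closure is a neighbourhood of $0$, by Baire's theorem. The conjugate and the lower semicontinuous envelope of a function $f$ are $f^*$ and $\bar f$, and $\square$ is the infimal convolution. As in [6], $0f=\delta_{\operatorname{dom}f}$. The optimal value of a problem $(P)$ is $v(P)$.

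We use three standard facts.

* **(F1)** Let $W$ be a convex function on a Banach space with values in $[0,+\infty]$ and $W(0)<+\infty$. Then $W^{**}(0)=\overline W(0)$. If $W$ is bounded above near $0$, then it is continuous and subdifferentiable at $0$ (see [18]).
* **(F2)** Let $g_0,\dots,g_r$ be real convex functions on a convex subset of a vector space, with $g_1,\dots,g_r$ simultaneously negative at some point. If $\inf\{g_0:g_1,\dots,g_r\le0\}$ is finite, then it equals $\inf(g_0+\sum_{k\ge1}\mu_kg_k)$ for some $\mu_k\ge0$ [10, Section 8.3].
* **(F3)** A bounded sequence $(d_l)$ in $X$ with $\inf_l\|d_l\|>0$ that is weakly null or has no weakly convergent subsequence has a basic subsequence. The coefficient functionals of this subsequence are uniformly bounded on its closed linear span. This is the selection principle of Bessaga, Kadec and Pełczyński (see [1, Sections 1.5 and 1.6]).

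## 2 Nonlinear minmax location problems

We first collect the properties of the functions that enter the location problem, and then the geometric tools needed for the duality gap.

### 2.1 Properties of the perturbed minimal time function

Let $C\subseteq X$ be closed and convex with $0\in C$. Its gauge $\gamma_C(x)=\inf\{t>0:x\in tC\}$ is sublinear and lower semicontinuous, with domain $\operatorname{cone}C$ and $C=\{\gamma_C\le1\}$. For a nonempty convex set $\Omega\subseteq X$ and a proper convex function $f:X\to[0,+\infty]$, the *extended perturbed minimal time function* of [6] is
$$
\mathcal T^C_{\Omega,f}(x)=(\gamma_C\,\square\, f\,\square\,\delta_\Omega)(x)=\inf_{y\in X,\ p\in\Omega}\{\gamma_C(x-y-p)+f(y)\}.
$$

**Lemma 2.1** *The function $\mathcal T=\mathcal T^C_{\Omega,f}$ is proper, convex and nonnegative, and $\mathcal T(x+c)\le\mathcal T(x)+\gamma_C(c)$ for all $x,c\in X$. For $z\ge0$ and $w\in X^*$ one has*
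$$
(z\mathcal T)^*(w)=\begin{cases}(zf)^*(w)+\sigma_\Omega(w),&\text{if }\sigma_C(w)\le z,\\+\infty,&\text{otherwise.}\end{cases}
$$

*Proof* The first assertions follow from the definition and the sublinearity of $\gamma_C$. Writing the points of $\operatorname{dom}\mathcal T$ as $c+y+p$ gives
$$
(z\mathcal T)^*(w)=\sup_{c\in\operatorname{cone}C}\{\langle w,c\rangle-z\gamma_C(c)\}+(zf)^*(w)+\sigma_\Omega(w).
$$
The supremum is $0$ if $\sigma_C(w)\le z$. Otherwise some $c\in C$ satisfies $\langle w,c\rangle>z\ge z\gamma_C(c)$, and the supremum is $+\infty$ by homogeneity. ∎

### 2.2 Asymptotic subspaces

Following Jameson [8], a set $E$ in a Banach space is *CS-compact* if every series $\sum_k\theta_ke_k$ with $e_k\in E$, $\theta_k\ge0$ and $\sum_k\theta_k=1$ converges to a point of $E$. Bounded closed convex sets are CS-compact, and the property passes to finite products, sums and continuous linear images. The next lemma is known [8, 13].

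**Lemma 2.2** *If $E$ is CS-compact and its closure is a neighbourhood of $0$, then so is $E$.*

*Proof* Let $2\varepsilon B\subseteq\operatorname{cl}E$ and $y_0\in\varepsilon B$. Choose successively $e_k\in E$ with $y_k:=2y_{k-1}-e_k\in\varepsilon B$. Then $y_0=\sum_{k\ge1}2^{-k}e_k\in E$. ∎

We call a sequence *escaping* if it has no weakly convergent subsequence. A closed linear subspace $M\subseteq X$ is *asymptotic to* a set $A\subseteq X$ if $A$ contains an escaping sequence $(p_l)$ with $\operatorname{dist}(p_l,M)\to0$.

**Remark 2.1** A weakly compact set has no asymptotic subspace. In a reflexive space a sequence is escaping exactly when its norms tend to $+\infty$. If $\dim X<\infty$ and $A$ is closed and convex with $0\in A$, then $M$ is asymptotic to $A$ if and only if $M\cap A_\infty\ne\{0\}$. Indeed, every cluster point of $p_l/\|p_l\|$ lies in this intersection, and conversely one can take $p_l=lv$ with $0\ne v\in M\cap A_\infty$.

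The following function will be used to produce duality gaps. In the unbounded case it is a variant of the classical example $\exp(-\sqrt{xy})$ from [14].

**Lemma 2.3** *Let $(m_l)$ be an escaping sequence in a closed subspace $M$. After passing to a subsequence, there are numbers $t_l\to0$ and a convex lower semicontinuous function $\psi:M\times\mathbb R\to[0,+\infty]$ with $\operatorname{dom}\psi\subseteq M\times\mathbb R_+$ such that*
$$
\psi(0,0)=1,\qquad\psi(m,0)\ge1\quad\forall m\in M,\qquad\psi(m_l,t_l)=0\quad\forall l.
$$

*Proof* Suppose first that $(m_l)$ is unbounded. By the uniform boundedness principle we may assume $0<\langle q,m_l\rangle\to+\infty$ for some $q\in X^*$. Put
$$
\psi(m,t)=\max\{0,1-\sqrt{t\langle q,m\rangle}\}\quad\text{if }t\ge0\text{ and }\langle q,m\rangle\ge0,
$$
and $\psi=+\infty$ elsewhere. Take $t_l=1/\langle q,m_l\rangle$.

Now let $(m_l)$ be bounded. It is not weakly null, so we may assume $\langle q,m_l\rangle\ge1$ for some $q\in X^*$ and all $l$. By (F3) we may also assume that it is basic. Let $N$ be its closed linear span, let $m_l^*\in N^*$ be the coefficient functionals, and set $r=\sum_l2^{-l}m_l^*$. Put $\psi(m,t)=\max\{0,1-\langle q,m\rangle\}$ on the closed convex set
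$$
\{(m,t)\in N\times\mathbb R:\ \langle m_l^*,m\rangle\ge0\ \ \forall l,\ \ \langle r,m\rangle\le t\},
$$
and $\psi=+\infty$ elsewhere. The only point of this set with $t\le0$ is $(0,0)$, and $t_l=2^{-l}$ has the required property. ∎

**Lemma 2.4** *Let $E\subseteq X^m$ be CS-compact with $0\in E$, and suppose that $E$ is not a neighbourhood of $0$. Then at least one of the following holds.*

* *(α) There is a nonzero $w\in(X^*)^m$ with $\sigma_E(w)=0$.*
* *(β) There is a weak\* null sequence of unit vectors $w^k\in(X^*)^m$ with $\sigma_E(w^k)\to0$.*

*In case (β), let $M$ be a closed subspace such that, along a subsequence, $\|w_i^k|_M\|\to0$ for all $i$. Then $\operatorname{cone}E+M^m\ne X^m$.*

*Proof* By Lemma 2.2 there are points outside $\operatorname{cl}E$ that tend to $0$. Separating them from $\operatorname{cl}E$ yields unit vectors $w^k$ with $0\le\sigma_E(w^k)\to0$. Every weak\* cluster point $w$ of this sequence satisfies $\sigma_E(w)=0$. If (α) fails, then $0$ is the only cluster point, and (β) follows from Alaoglu's theorem.

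For the last assertion, the support function of $E+(M\cap B)^m$ tends to $0$ along the subsequence. Hence the closure of this convex set is not a neighbourhood of $0$, and the set is not absorbing. ∎

The next lemma is the main tool of the paper. It converts an escaping sequence into an asymptotic subspace whose addition does not make the given set absorbing.

**Lemma 2.5** *Let $(p_l)$ be an escaping sequence in a convex set $A\subseteq X$ with $0\in A$, and put $b_l=p_l/\max\{1,\|p_l\|\}$. Let $E$ be as in Lemma 2.4 and assume that*
$$
\operatorname{dist}(\iota_ib_l,E)\to0\quad\text{and}\quad\operatorname{dist}(-\iota_ib_l,E)\to0,\qquad i=1,\dots,m.
$$
*Then there is a subspace $M$ asymptotic to $A$ with $\operatorname{cone}E+M^m\ne X^m$.*

*Proof* The hypothesis implies
$$
\limsup_{l\to\infty}|\langle w_i,b_l\rangle|\le\sigma_E(w)\qquad\forall w\in(X^*)^m,\ i=1,\dots,m.\tag{1}
$$
We first construct a closed subspace $M$ such that $\operatorname{cone}E+M^m\ne X^m$ and $\operatorname{dist}(b_l,M)\to0$ along a subsequence.

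In case (α) take $M=\bigcap_i\ker w_i$. The functional $w$ is nonpositive on $\operatorname{cone}E+M^m$. Since $\max_i|\langle w_i,\cdot\rangle|$ is a norm on the finite dimensional space $X/M$, (1) gives $\operatorname{dist}(b_l,M)\to0$.

Consider case (β). If a subsequence of $(b_l)$ converges in norm to some $v$, then $M=\mathbb Rv$ works by Lemma 2.4. Assume that no subsequence converges in norm. If some subsequence converges weakly, pass to it and call its limit $v$. Otherwise put $v=0$. By (F3) we may assume that $d_l=b_l-v$ is basic, with coefficient functionals of norm at most $\kappa$. By a diagonal argument we may also assume that the limits $\eta_i^k=\lim_l\langle w_i^k,d_l\rangle$ exist for all $i$ and $k$. From (1) we get
$$
|\eta_i^k|\le\sigma_E(w^k)+|\langle w_i^k,v\rangle|\to0\qquad(k\to\infty).
$$
If all the $\eta_i^k$ vanish, let $\zeta=0$. Otherwise let $\zeta$ be one of the functionals $w_i^k/\eta_i^k$ with $\eta_i^k\ne0$, so that $\langle\zeta,d_l\rangle\to1$. In both situations the functionals $y_i^k=w_i^k-\eta_i^k\zeta$ satisfy
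$$
\lim_{l\to\infty}\langle y_i^k,d_l\rangle=0\quad\forall k,\qquad\lim_{k\to\infty}\langle y_i^k,d_l\rangle=0\quad\forall l.
$$
Choosing indices in the order $k_1,l_1,k_2,l_2,\dots$, we therefore obtain increasing sequences with
$$
|\langle y_i^{k_p},d_{l_q}\rangle|\le2^{-p-q}\qquad\text{for all }i,p,q.
$$
Here the choice of $k_p$ secures the inequalities with $q<p$, and the choice of $l_q$ those with $p\le q$. On the closed linear span $N$ of $(d_{l_q})$ this yields
$$
\|w_i^{k_p}|_N\|\le\kappa2^{-p}+|\eta_i^{k_p}|\,\|\zeta\|\to0.
$$
The closed subspace $M=N+\mathbb Rv$ contains every $b_{l_q}$. Either $M=N$ or the sum is topologically direct, and $\langle w_i^k,v\rangle\to0$. Thus $\|w_i^{k_p}|_M\|\to0$, and Lemma 2.4 applies.

It remains to show that $M$ is asymptotic to $A$. Pass to a subsequence with $\varepsilon_l=\operatorname{dist}(b_l,M)\to0$. If $(p_l)$ has a bounded subsequence, then $\operatorname{dist}(p_l,M)\to0$ along it. Otherwise $r_l=\min\{\|p_l\|,\varepsilon_l^{-1/2}\}\to+\infty$, where $0^{-1/2}=+\infty$. For large $l$ the points $r_lb_l$ belong to $A$, have norm $r_l$ and lie within $\varepsilon_l^{1/2}$ of $M$. They form the required escaping sequence. ∎

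## 3 Duality results

### 3.1 Location problem with perturbed minimal time functions

Fix $n\ge2$, a nonempty closed convex set $S\subseteq X$ and closed convex sets $C_1,\dots,C_n\subseteq X$ that contain $0$. Put $K_i=\operatorname{cone}C_i$. The remaining data are, for $i=1,\dots,n$,

* a nonempty convex target $\Omega_i\subseteq X$ and a proper convex perturbation $f_i:X\to[0,+\infty]$,
* a convex nondecreasing cost $h_i:\mathbb R_+\to\mathbb R_+$, extended by $+\infty$ outside $\mathbb R_+$, and a set-up cost $a_i\ge0$.

With $\mathcal T_i=\mathcal T^{C_i}_{\Omega_i,f_i}$ and $\varphi_i=h_i\circ\mathcal T_i+a_i$, the location problem is
$$
(P)\qquad\inf_{x\in S}\ \max_{1\le i\le n}\varphi_i(x).
$$
A choice of these remaining data with $v(P)<+\infty$ is called an *instance*. The conjugate dual problem, in the form of [6, Proposition 3.2], is
$$
(D)\qquad\sup\Big\{d(\lambda,z,w):\ \lambda,z\in\mathbb R^n_+,\ w\in(X^*)^n,\ \sum_i\lambda_i\le1,\ \sigma_{C_i}(w_i)\le z_i\ \ \forall i\Big\},
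$$
where
$$
d(\lambda,z,w)=-\sigma_S\Big(-\sum_iw_i\Big)-\sum_i\big[(\lambda_ih_i)^*(z_i)-\lambda_ia_i+(z_if_i)^*(w_i)+\sigma_{\Omega_i}(w_i)\big].
$$
*Strong duality* means that $v(P)=v(D)$ and that $(D)$ has an optimal solution.

**Remark 3.1** The assumption $f_i\ge0$ is implicit in [6], where $\mathcal T_i$ has to take its values in the half-line on which $h_i$ is finite; note that $\inf\mathcal T_i=\inf f_i$. It cannot be omitted. For $X=S=\mathbb R$, $n=2$, $C_i=[-1,1]$, $\Omega_i=\{0\}$, $h_i(t)=t$, $a_i=0$, $f_1=\delta_{\{0\}}-1$ and $f_2=\delta_{\{0\}}$ one finds $v(P)=1$ and $v(D)=0$.

Translating the targets gives the convex, nonnegative value function
$$
V(u)=\inf_{x\in S}\max_i\varphi_i(x-u_i),\qquad u\in X^n.
$$

**Proposition 3.1** *For every instance $v(D)=\overline V(0)$. Strong duality holds if and only if $\partial V(0)\ne\emptyset$, and then $(D)$ has an optimal solution with $\sum_i\lambda_i=1$.*

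*Proof* For $w\in(X^*)^n$ let $\alpha(w)=\inf_u\{V(u)+\langle w,u\rangle\}$. Let $(\lambda,z,w)$ be feasible to $(D)$, and let $x\in S$ and $u\in X^n$ be such that all $t_i=\mathcal T_i(x-u_i)$ are finite. Lemma 2.1 and the Young–Fenchel inequality give
$$
d(\lambda,z,w)\le\sum_i\big[\langle w_i,x\rangle+\lambda_ih_i(t_i)-z_it_i+\lambda_ia_i+z_it_i-\langle w_i,x-u_i\rangle\big]\le\max_i\varphi_i(x-u_i)+\langle w,u\rangle.
$$
Hence $d(\lambda,z,w)\le\alpha(w)$.

Conversely, let $\alpha(w)>-\infty$. The substitution $\xi_i=x-u_i$ shows that $\alpha(w)=-\sigma_S(-\sum_iw_i)+\beta$, where $\beta$ is the infimum of $\tau-\sum_i\langle w_i,\xi_i\rangle$ over $\tau\in\mathbb R$, $t\in\mathbb R^n_+$ and $\xi_i\in\operatorname{dom}\mathcal T_i$, subject to
$$
h_i(t_i)+a_i\le\tau,\qquad\mathcal T_i(\xi_i)\le t_i,\qquad i=1,\dots,n.
$$
The number $\beta$ is finite, and all the constraints can be satisfied strictly. Let $\lambda,z\in\mathbb R^n_+$ be the multipliers given by (F2). Minimizing the Lagrangian in $\tau$ forces $\sum_i\lambda_i=1$, and minimizing it in the other variables gives
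$$
\beta=\sum_i\big[\lambda_ia_i-(\lambda_ih_i)^*(z_i)-(z_i\mathcal T_i)^*(w_i)\big].
$$
By Lemma 2.1, $(\lambda,z,w)$ is feasible to $(D)$ and $d(\lambda,z,w)=\alpha(w)$.

Thus $v(D)=\sup_w\alpha(w)=V^{**}(0)=\overline V(0)$ by (F1). Finally, $\alpha(w)=V(0)$ means precisely that $-w\in\partial V(0)$. ∎

For $s\in S$ and $j=1,\dots,n$ we introduce the CS-compact sets
$$
\begin{aligned}
E(s)&=\{(x-c_1,\dots,x-c_n):\ x\in(S-s)\cap B,\ c_i\in C_i\cap B\ \ \forall i\}\subseteq X^n,\\
E_j(s)&=\Big((S-s)\cap\bigcap_{i\ne j}C_i\cap B\Big)-(C_j\cap B)\subseteq X.
\end{aligned}
$$
Their conic hulls are
$$
\begin{aligned}
Q(s)&=\{(x-k_1,\dots,x-k_n):\ x\in\operatorname{cone}(S-s),\ k_i\in K_i\ \ \forall i\},\\
Q_j(s)&=\Big(\operatorname{cone}(S-s)\cap\bigcap_{i\ne j}K_i\Big)-K_j=\{u\in X:\ \iota_ju\in Q(s)\}.
\end{aligned}
$$
Our regularity condition is
$$
(RC)\qquad Q(s)=X^n\quad\text{for every }s\in S.
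$$
It says that $\operatorname{cone}(S-s)\cap\bigcap_i(u_i+K_i)\ne\emptyset$ for all $s\in S$ and $u\in X^n$, and is a form of the general position of cones studied in [9]. Since $Q(s)$ is a convex cone, $Q(s)=X^n$ holds if and only if $Q_j(s)=X$ for all $j$.

If $s\in S$ and all $\varphi_i(s)$ are finite, then Lemma 2.1 gives
$$
\varphi_i\le\rho_0\ \text{ on }s+C_i\quad\forall i,\qquad\text{where }\rho_0=\max_i\{h_i(\mathcal T_i(s)+1)+a_i\}.\tag{2}
$$

**Theorem 3.1** (Strong duality) *The following statements are equivalent.*

* *(a) Condition $(RC)$ is fulfilled.*
* *(b) Strong duality holds for every instance.*
* *(c) Strong duality holds for every instance in which, for all $i$, the target $\Omega_i$ is a singleton, $h_i(t)=t$, $a_i=0$, and $f_i$ is lower semicontinuous with compact domain.*

*Proof* (a)⇒(b). Take $s\in S$ with all $\varphi_i(s)$ finite. For $u=(x-c_1,\dots,x-c_n)\in E(s)$ we have $s+x\in S$ and $\varphi_i(s+x-u_i)=\varphi_i(s+c_i)\le\rho_0$. Thus $V\le\rho_0$ on $E(s)$. This set is absorbing, hence a neighbourhood of $0$ by Lemma 2.2. Now (F1) and Proposition 3.1 apply.

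The implication (b)⇒(c) is clear.

(c)⇒(a). Suppose that $e\notin Q_j(s)$ for some $s$, $j$ and $e\in X$. Take $\Omega_i=\{s\}$, $h_i(t)=t$ and $a_i=0$ for all $i$, and $f_i=\delta_{\{0\}}$ for $i\ne j$. Let $f_j(te)=1-\sqrt t$ for $t\in[0,1]$, and $f_j=+\infty$ elsewhere.

If the objective is finite at $x\in S$, then $x-s\in K_i$ for all $i\ne j$. Consequently $x-s-te\in K_j$ implies $te\in Q_j(s)$, which for $t\ge0$ forces $t=0$. So $\mathcal T_j(x)\ge1$, and $s$ is an optimal solution with $v(P)=1$. On the other hand, the choice $x=s$ shows that
$$
V(-t\,\iota_je)\le1-\sqrt t\qquad\forall t\in[0,1].
$$
Therefore $\partial V(0)=\emptyset$, and strong duality fails. ∎

**Remark 3.2** If $0\in\operatorname{int}C_i$ for all $i$, then $K_i=X$, every choice of the data is feasible and $(RC)$ holds. Thus Theorem 3.1 contains [6, Theorem 3.1], and it shows that the compactness of $\Omega_i$ and the lower semicontinuity of $f_i$ are not needed there.

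The same condition governs the optimality conditions.

**Theorem 3.2** (Optimality conditions) *(a) Assume $(RC)$, consider any instance and let $(\lambda,z,w)$ be an optimal solution to $(D)$ with $\sum_i\lambda_i=1$. A point $x\in S\cap\bigcap_i\operatorname{dom}\mathcal T_i$ solves $(P)$ if and only if, for $i=1,\dots,n$,*

* *(i) $\varphi_i(x)=\max_k\varphi_k(x)$ whenever $\lambda_i>0$,*
* *(ii) $\lambda_ih_i(\mathcal T_i(x))+(\lambda_ih_i)^*(z_i)=z_i\mathcal T_i(x)$,*
* *(iii) $z_i\mathcal T_i(x)+(z_if_i)^*(w_i)+\sigma_{\Omega_i}(w_i)=\langle w_i,x\rangle$,*
* *(iv) $-\sum_kw_k\in N_S(x)$.*

*(b) For any instance, if such a point $x$ and a feasible solution to $(D)$ with $\sum_i\lambda_i=1$ satisfy (i)–(iv), then both are optimal and $v(P)=v(D)$.*

*(c) If $(RC)$ fails, then some instance has an optimal solution that satisfies (i)–(iv) with no such feasible solution to $(D)$.*

*Proof* For $x$ and a dual feasible triple with $\sum_i\lambda_i=1$ one has
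$$
\begin{aligned}
\max_k\varphi_k(x)-d(\lambda,z,w)={}&\sum_i\lambda_i\big[\max_k\varphi_k(x)-\varphi_i(x)\big]\\
&+\sum_i\big[\lambda_ih_i(\mathcal T_i(x))+(\lambda_ih_i)^*(z_i)-z_i\mathcal T_i(x)\big]\\
&+\sum_i\big[z_i\mathcal T_i(x)+(z_if_i)^*(w_i)+\sigma_{\Omega_i}(w_i)-\langle w_i,x\rangle\big]\\
&+\Big[\sigma_S\Big(-\sum_iw_i\Big)+\sum_i\langle w_i,x\rangle\Big].
\end{aligned}
$$
All the brackets are nonnegative, so the left side vanishes exactly when (i)–(iv) hold. This proves (b) and, together with Theorem 3.1, also (a). For (c) apply (b) to the instance constructed in the proof of Theorem 3.1. ∎

**Remark 3.3** Condition (vii) of [6, Theorem 3.2] requires in addition that $\sigma_{C_i}(w_i)=z_i$ whenever $z_i>0$. In general only the inequality is valid. Take $X=S=\mathbb R$, $n=2$, $C_i=[-1,1]$, $f_i=|\cdot|/2$, $\Omega_1=\{-1\}$, $\Omega_2=\{1\}$, $h_i(t)=t$ and $a_i=0$. The optimal value is $1/2$, so every dual solution has some $w_i\ne0$. Finiteness of $(z_if_i)^*(w_i)$ then gives $\sigma_{C_i}(w_i)=|w_i|\le z_i/2<z_i$.

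### 3.2 Zero duality gap

We now ask only for $v(P)=v(D)$. An instance is called *closed* if, for all $i$, the target $\Omega_i$ is weakly compact, $f_i$ is lower semicontinuous and $h_i$ is not constant. The cost $h_i$ is then continuous on $\mathbb R_+$ and tends to $+\infty$. Condition $(ZC)$ requires that the following two statements hold for every $s\in S$:
$$
\begin{aligned}
&(ZC_1)\qquad Q(s)+M^n=X^n&&\text{for every subspace }M\text{ asymptotic to }S-s,\\
&(ZC_2)\qquad Q_j(s)+M=X&&\text{for every }j\text{ and every subspace }M\text{ asymptotic to }C_j.
\end{aligned}
$$
The first statement controls the escape of the location, and the second the escape of the displacement from the $j$th target. Both follow from $(RC)$, and both are void if $S,C_1,\dots,C_n$ are weakly compact.

**Theorem 3.3** (Zero duality gap) *The following statements are equivalent.*

* *(a) Condition $(ZC)$ is fulfilled.*
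* *(b) One has $v(P)=v(D)$ for every closed instance.*
* *(c) One has $v(P)=v(D)$ for every closed instance in which, for all $i$, the target $\Omega_i$ is a singleton, $h_i(t)=t$ and $a_i=0$.*

*Proof* (a)⇒(b). Fix a closed instance, a point $s\in S$ with all $\varphi_i(s)$ finite, and $\rho_0$ as in (2). For $j=0,\dots,n$ put
$$
v_j=\inf_{x\in S}\max\{\bar\varphi_1(x),\dots,\bar\varphi_j(x),\varphi_{j+1}(x),\dots,\varphi_n(x)\}.
$$
Then $\rho_0\ge v(P)=v_0\ge v_1\ge\dots\ge v_n\ge0$.

*Step 1. One has $v_j=v_{j-1}$ for $j=1,\dots,n$.*

Suppose that $v_j<\rho<v_{j-1}$. Let $\Psi$ be the sum of $\delta_S$ and the maximum of the functions $\bar\varphi_i$, $i<j$, and $\varphi_i$, $i>j$. The function
$$
W(u)=\inf_{x\in X}\max\{\Psi(x),\varphi_j(x-u)\},\qquad u\in X,
$$
is convex and nonnegative, with $W(0)=v_{j-1}$. There is $\hat x$ with $\Psi(\hat x)<\rho$ and $\bar\varphi_j(\hat x)<\rho$, so there are $u_l\to0$ with $\varphi_j(\hat x-u_l)<\rho$. Then $W(u_l)<\rho<W(0)$. By (F1), $W$ is not bounded above on any neighbourhood of $0$.

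The function $g=f_j\,\square\,\delta_{\Omega_j}$ is convex and lower semicontinuous, because $\Omega_j$ is weakly compact, and $\mathcal T_j=\gamma_{C_j}\square\,g$. The set $\{t\ge0:h_j(t)+a_j\le\rho\}$ is a compact interval $[0,t^*]$, and $\mathcal T_j(\hat x-u_l)<t^*$ because $h_j(t^*)+a_j=\rho$. Hence we can write
$$
\hat x-u_l=c_l+y_l,\qquad\gamma_{C_j}(c_l)+g(y_l)\le t^*.
$$
If a subsequence of $(c_l)$ converged weakly, so would the corresponding subsequence of $(y_l)$. Weak lower semicontinuity would then give $\mathcal T_j(\hat x)\le t^*$ and $W(0)\le\rho$, which is false. So $(c_l)$ is escaping.

Write $s=c_0+y_0$ with $\gamma_{C_j}(c_0)+g(y_0)$ finite. Choose $\tau\ge\max\{1,t^*,\gamma_{C_j}(c_0)+g(y_0)\}$ and define
$$
\Lambda=[s,\hat x]-[0,c_0]-\{g\le\tau\},
$$
where the brackets denote segments. This set is closed and convex. It contains $0=s-c_0-y_0$ and the points $c_l+u_l=\hat x-y_l$.

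The function $W$ is bounded above on $\Lambda$. Indeed, for $u=x-c-y\in\Lambda$ one has $\Psi(x)\le\rho_0$ and $\mathcal T_j(x-u)=\mathcal T_j(c+y)\le2\tau$. It is also bounded above on $E_j(s)$, since for $u=x-c\in E_j(s)$ the estimate (2) gives $\Psi(s+x)\le\rho_0$ and $\varphi_j(s+x-u)\le\rho_0$. By convexity $W$ is bounded above on $\frac12E$, where
$$
E=E_j(s)+(\Lambda\cap2B).
$$
Thus the CS-compact set $E$, which contains $0$, is not a neighbourhood of $0$.

The sequence $p_l=c_l/\tau$ is escaping and lies in $C_j$. The points $b_l$ of Lemma 2.5 have the form $\theta_lc_l$ with $0<\theta_l\le1$, and they lie in $C_j\cap B$. Hence $-b_l\in E_j(s)\subseteq E$. Moreover, for large $l$,
$$
b_l+\theta_lu_l=\theta_l(c_l+u_l)\in\Lambda\cap2B\subseteq E.
$$
Lemma 2.5 with $m=1$ gives a subspace $M$ asymptotic to $C_j$ with $\operatorname{cone}E+M\ne X$. As $Q_j(s)\subseteq\operatorname{cone}E$, this contradicts $(ZC_2)$.

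*Step 2. One has $\overline V(0)\ge v_n$.*

Suppose that $\overline V(0)<\rho<v_n$. There are $u^l\to0$ in $X^n$ and $x_l\in S$ with $\bar\varphi_i(x_l-u_i^l)<\rho$ for all $i$. The convex function
$$
W(u)=\inf_{x\in S}\max_i\bar\varphi_i(x-u_i),\qquad u\in X^n,
$$
satisfies $W(u^l)<\rho<v_n=W(0)$, so it is not bounded above near $0$. A weak limit $x$ of a subsequence of $(x_l)$ would belong to $S$ and satisfy $\bar\varphi_i(x)\le\rho$ for all $i$, which is impossible. Therefore $p_l=x_l-s$ is an escaping sequence in $S-s$.

The sets $G_i=\{y:\bar\varphi_i(s+y)\le\rho_0\}$ are closed and convex, and they contain $C_i$ and the points $p_l-u_i^l$. Put
$$
E=\{(x-y_1,\dots,x-y_n):\ x\in(S-s)\cap B,\ y_i\in G_i\cap2B\ \ \forall i\}.
$$
This set is CS-compact and contains $E(s)$. Since $W\le\rho_0$ on $E$, it is not a neighbourhood of $0$.

Write $b_l=\theta_lp_l$ with $\theta_l=1/\max\{1,\|p_l\|\}$. Then $b_l\in(S-s)\cap B$, and $y_i^l=b_l-\theta_lu_i^l\in G_i\cap2B$ for large $l$. Fix $i$. The choice $x=0$, $y_i=y_i^l$ and $y_k=0$ for $k\ne i$ shows that $\operatorname{dist}(-\iota_ib_l,E)\to0$. The choice $x=b_l$, $y_i=0$ and $y_k=y_k^l$ for $k\ne i$ shows that $\operatorname{dist}(\iota_ib_l,E)\to0$. Lemma 2.5 with $m=n$ gives a subspace $M$ asymptotic to $S-s$ with $Q(s)+M^n\subseteq\operatorname{cone}E+M^n\ne X^n$. This contradicts $(ZC_1)$.

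The two steps and Proposition 3.1 yield $v(P)\ge v(D)=\overline V(0)\ge v_n=v(P)$.

The implication (b)⇒(c) is clear.

(c)⇒(a). Suppose first that $(ZC_1)$ fails for some $s$ and $M$. Since $Q(s)+M^n$ is a convex cone, there are $j$ and $e\in X$ with $\iota_je\notin Q(s)+M^n$. In particular $e\notin M$. Choose an escaping sequence $(p_l)$ in $S-s$ and points $m_l\in M$ with $\|p_l-m_l\|\to0$. Then $(m_l)$ is escaping, and after passing to a subsequence Lemma 2.3 provides $\psi$ and $(t_l)$. Define
$$
f_j(m+te)=2\psi(m,t)\quad(m\in M,\ t\in\mathbb R),\qquad f_j=+\infty\ \text{ outside }M\oplus\mathbb Re.\tag{3}
$$
This function is proper, convex and lower semicontinuous. Take $f_i=\delta_M$ for $i\ne j$, and $\Omega_i=\{s\}$, $h_i(t)=t$, $a_i=0$ for all $i$.

If the objective is finite at $x\in S$, then $x-s\in K_i+M$ for $i\ne j$. Hence $x-s-m-te\in K_j$ with $m\in M$ implies $t\,\iota_je\in Q(s)+M^n$, which for $t\ge0$ forces $t=0$. So $\mathcal T_j(x)\ge2$. The objective equals $2$ at $s$, and thus $v(P)=2$.

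Now let $u_i^l=p_l-m_l$ for $i\ne j$ and $u_j^l=p_l-m_l-t_le$. Then $u^l\to0$, and the location $x=s+p_l$ shows that $V(u^l)=0$. By Proposition 3.1, $v(D)=0$.

Suppose next that $(ZC_2)$ fails for some $s$, $j$ and $M$, and take $e\notin Q_j(s)+M$. Again $e\notin M$. Choose an escaping sequence $(c_l)$ in $C_j$ and points $m_l\in M$ with $\|c_l+m_l\|\to0$. Apply Lemma 2.3 to $(m_l)$ and use the same data as before, with $f_j$ given by (3), except that now $f_i=\delta_{\{0\}}$ for $i\ne j$.

If the objective is finite at $x\in S$, then $x-s-m-te\in K_j$ with $m\in M$ implies $te\in Q_j(s)+M$. As before it follows that $v(P)=2$. For $u^l=-\iota_j(c_l+m_l+t_le)\to0$, the location $x=s$ gives
$$
V(u^l)\le\gamma_{C_j}(c_l)+2\psi(m_l,t_l)\le1.
$$
Hence $v(D)\le1$. ∎

**Remark 3.4** For a given instance, the sufficiency proofs of Theorems 3.1 and 3.3 use $(RC)$ and $(ZC)$ only at one point $s\in S$ at which the objective is finite. Necessity refers to the whole class of instances, so an individual instance may have no gap although $(ZC)$ fails.

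### 3.3 Special case I

Let $\dim X<\infty$. We call a nonzero $w\in(X^*)^n$ a *balanced system* at $s\in S$ if
$$
w_i\in N_{C_i}(0)\quad\forall i,\qquad-\sum_iw_i\in N_S(s).
$$
A *balanced system* is one that is balanced at some point of $S$.

**Theorem 3.4** *Let $\dim X<\infty$.*

*(a) Strong duality holds for every instance if and only if there is no balanced system.*

*(b) One has $v(P)=v(D)$ for every closed instance if and only if every balanced system $w$ has the following two properties.*

* *(B1) No nonzero $v\in S_\infty$ satisfies $\langle w_i,v\rangle=0$ for all $i$.*
* *(B2) If $w_j\ne0$, then no nonzero $c\in(C_j)_\infty$ satisfies $\langle w_j,c\rangle=0$.*

*Proof* A convex cone in a finite dimensional space differs from the whole space exactly when some nonzero functional is nonnegative on it. The nonzero functionals that are nonnegative on $Q(s)$ are the balanced systems at $s$. With Theorem 3.1 this proves (a).

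By Remark 2.1 it suffices to test $(ZC)$ on lines spanned by recession directions. Therefore $(ZC_1)$ holds for all $s$ if and only if every balanced system satisfies (B1). If a balanced system at $s$ violates (B2), then $w_j$ is nonnegative on $Q_j(s)+\mathbb Rc$, and $(ZC_2)$ fails. In view of Theorem 3.3, it remains to assume (B1) and the failure of $(ZC_2)$, and to find a balanced system that violates (B2).

Let $\nu\ne0$ be nonnegative on $Q_j(s)+\mathbb Rc$, where $0\ne c\in(C_j)_\infty$. Then
$$
\langle\nu,c\rangle=0,\qquad\nu\in N_{C_j}(0),\qquad-\nu\in N_F(0),\quad\text{where }F=(S-s)\cap\bigcap_{i\ne j}C_i.
$$
It is enough to find a balanced system whose $j$th component is $\nu$.

Suppose that no balanced system at $s$ has $w_j=0$. Then normals at $0$ to the sets that form $F$ can add up to zero only if they all vanish. Under this condition the normal cone to an intersection of closed convex sets is the sum of the normal cones [15, Theorem 6.42]. So $-\nu=w_0+\sum_{i\ne j}w_i$ with $w_0\in N_S(s)$ and $w_i\in N_{C_i}(0)$. Adding $w_j=\nu$ gives the desired system.

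Otherwise let $w$ be balanced at $s$ with $w_j=0$, and put
$$
L=\{x\in S:\langle w_i,x-s\rangle\le1\ \ \forall i\}.
$$
Every $v\in L_\infty$ lies in $S_\infty$ and satisfies $\langle w_i,v\rangle\le0$ for all $i$, while $\sum_i\langle w_i,v\rangle\ge0$. By (B1), $v=0$, so $L$ is compact. Let $s'$ minimize $\nu$ on $L$. The inequalities defining $L$ are strict at $s$, so (F2) gives $\mu_i\ge0$ with $-\nu-\sum_i\mu_iw_i\in N_S(s')$. The system with $j$th component $\nu$ and other components $\mu_iw_i$ is balanced at $s'$. ∎

**Remark 3.5** For $S=X$ and compact dynamics sets this gives three regimes. If there is no balanced system, strong duality always holds. If balanced systems exist and the components of each of them span $X^*$, then closed instances have no gap, but for some of them the dual supremum is not attained. In all other cases some closed instance has a positive gap.

### 3.4 Special case II

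Let $S=X$, with $X$ again an arbitrary Banach space. The cones $Q=Q(s)$ and $Q_j=Q_j(s)$ do not depend on $s$, and $(RC)$ says that arbitrary translates of $K_1,\dots,K_n$ have a common point. It turns out that the middle regime of Remark 3.5 occurs only in low dimensions.

**Theorem 3.5** *Let $S=X$ and $n\le\dim X\le\infty$. If $v(P)=v(D)$ for every closed instance, then $(RC)$ is fulfilled, and hence strong duality holds for every instance. This implication fails, for suitable compact dynamics sets, in every dimension $d$ with $1\le d<n$.*

*Proof* Suppose that $Q\ne X^n$ and apply Lemma 2.4 to $E(0)$. In case (α), $\sigma_{E(0)}(w)=0$ implies $\sum_iw_i=0$. The $w_i$ then span at most $n-1$ dimensions and vanish at a common vector $v\ne0$. So $w$ is nonpositive on $Q+(\mathbb Rv)^n$. In case (β), Lemma 2.4 shows that $Q+(\mathbb Rv)^n\ne X^n$ for every $v\ne0$. Every line through $0$ is asymptotic to $X$, so $(ZC_1)$ fails in both cases, and Theorem 3.3 yields a gap.

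For $d<n$ let $e_1,\dots,e_{d+1}$ be the vertices of a regular simplex centred at the origin of the Euclidean space $\mathbb R^d$. Put $C_i=\{x\in B:\langle e_i,x\rangle\le0\}$ for $i\le d+1$, and $C_i=B$ for the other indices. The balanced systems are the positive multiples of $(e_1,\dots,e_{d+1},0,\dots,0)$, and they satisfy (B1) and (B2). By Theorem 3.4 closed instances have no gap, although $(RC)$ fails. ∎

For symmetric bounded dynamics, $(RC)$ is necessary already for the generalized Sylvester problem without perturbations.

**Proposition 3.2** *Let $S=X$ and let every $C_i$ be bounded, symmetric and different from $\{0\}$. If $(RC)$ fails, then strong duality fails for an instance with $f_i=\delta_{\{0\}}$, $h_i(t)=t$ and $a_i=0$ for all $i$, in which one target is a planar compact convex set and the others equal $\{0\}$.*

*Proof* Choose $j$, $e\notin Q_j$ and $c\in C_j\setminus\{0\}$. The cone $Q_j$ is a linear subspace containing $c$. The number
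$$
\mu=\inf_{x\in X}\max\Big\{\gamma_{C_j}(x-c),\ \max_{i\ne j}\gamma_{C_i}(x)\Big\}
$$
is at most $1$, and it is positive because the $C_i$ are bounded. Take $\Omega_i=\{0\}$ for $i\ne j$ and
$$
\Omega_j=\{(1-t)c+re:\ t^2\le r\le1\}.
$$
If $x\in\bigcap_{i\ne j}K_i$, $p\in\Omega_j$ and $x-p\in K_j$, then $p\in Q_j$. This forces $r=0$ and $p=c$, so $v(P)=\mu$. By homogeneity, $V(-t^2\iota_je)\le(1-t)\mu$ for $0<t<1$. Hence $\partial V(0)=\emptyset$. ∎

## 4 Examples

**Example 4.1** Let $X$ be a Banach lattice with positive cone $X_+$. Let $C_i=B\cap X_+$ for all $i$ and assume $S+X_+\subseteq S$. For every $u\in X^n$ and $s\in S$ the vector $|u_1|+\dots+|u_n|$ lies in $\operatorname{cone}(S-s)\cap\bigcap_i(u_i+X_+)$. So $(RC)$ holds, and Theorems 3.1 and 3.2 apply for any number of targets. For $X=L^p[0,1]$ with $1\le p<\infty$ all these dynamics sets have empty interior, so the duality theorem of [6] does not apply.

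**Example 4.2** Let $S=X$ with $\dim X\ge2$, and let $C_1=[0,v_1]$ and $C_2=[0,v_2]$ be segments, as for the directional minimal time functions of [12]. Choose $q\ne0$ with $\langle q,v_1\rangle=0$ and $\langle q,v_2\rangle\ge0$, and a nonzero $v\in\ker q$. The functional $(q,-q,0,\dots,0)$ is nonnegative on $Q+(\mathbb Rv)^n$. By Theorem 3.3 some closed instance has a positive gap, whatever the other dynamics sets are.

**Example 4.3** Let $S=X=\ell_2\times\ell_2$ and $n=2$, and let $A$ be a compact operator on $\ell_2$ with dense range. Take as $C_1$ and $C_2$ the unit balls of $\ell_2\times\{0\}$ and of the graph of $A$. The subspace $K_1-K_2=\ell_2\times A(\ell_2)$ is dense, so there is no balanced system. It is not the whole space, so Theorem 3.5 yields a closed instance with a gap. Thus Theorem 3.4 does not extend to Hilbert spaces.

**Example 4.4** Let $X=\mathbb R\times\ell_2$ with its Hilbert norm, and let $S=\{(\tau,y):\|y\|\le\tau\}$. Put $C_1=\{(\tau,y)\in B:\tau\le0\}$ and $C_i=B$ for $i\ge2$. Then $Q_1(0)=\{(\tau,y):\tau\ge0\}$, so $(RC)$ fails. Condition $(ZC_2)$ is void. Along an escaping sequence in $S$ the first coordinate tends to $+\infty$. Hence a subspace $M$ asymptotic to $S-s$ is not contained in $\{\tau=0\}$. This gives $K_1+M=X$ and therefore $(ZC_1)$. So closed instances have no gap, although $(RC)$ fails and $S$ is unbounded.

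## 5 Conclusions

For convex minmax location problems with perturbed minimal time functions in Banach spaces, we have determined the weakest assumptions on the closed convex constraint and dynamics sets under which conjugate duality holds for all feasible choices of the other data. Condition $(RC)$ is equivalent to strong duality and to the validity of the optimality conditions. Condition $(ZC)$ is equivalent to a vanishing duality gap for weakly compact targets, lower semicontinuous perturbations and nonconstant costs. In finite dimensions both are expressed through balanced systems of normals, and without constraints they coincide as soon as the dimension reaches the number of targets. We have not addressed the numerical part of [6]. It would be of interest to study its proximal method for the dynamics sets with empty interior that are now covered by the duality theory.
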